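# Robust registration with an estimated scale can have no solution

Claude

*Autonomous unpublished manuscript*

**Abstract** Robust registration of point sets needs a scale for the residuals, and an unknown scale is often re-estimated in every iteration. The goal is then a rigid body transformation that is stationary for the scale estimated from its own residuals. We show that in point-to-point registration in $\mathbb R^3$ no such transformation need exist. When the scale is based on the median or the median absolute deviation, this happens for every non-quadratic criterion function with a continuous, bounded and non-increasing weight function. More generally, it happens for equivariant scale estimators that satisfy a continuity condition and whose influence function satisfies a linear independence condition. The data and the model are finite and arbitrarily close to each other, and the failure survives small perturbations. No choice of starting point, damping or solver can therefore repair it. For the usual bounded M-estimators of scale, the independence condition is also necessary.

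**Keywords** Existence · ICP · IRLS · M-estimation · Registration · Scale estimation

## 1 Introduction

In a registration problem we look for a pose, that is a rotation and a translation, which brings a set of data points close to a set of model points. The standard method is the iterative closest point (ICP) algorithm [3]. It can be protected against outliers by replacing the squared distances with a robust criterion function, see e.g. [2,6,18]. The criterion is applied to residuals divided by a scale $\sigma$, which has to be supplied.

Bergström and Edlund [2] combine ICP with iteratively reweighted least squares (IRLS). They analyze convergence of the objective values for a large class of criterion functions, with scales that approach a known value $\sigma_*$. The median of the residuals is used only for the initial scale. Their paper ends by noting that an estimator must be added when $\sigma_*$ is unknown.

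Such estimators are in use. Haralick et al. [8] recompute a median absolute deviation (MAD) in each iteration. In the large experimental study [1], Cauchy's function with a recomputed MAD is among the most stable choices.

Theory is available when the parameters and the scale minimize a common objective. Examples are Huber's Proposal 2 [9, Chap. 7], likelihood-type estimates [11] and S-estimates [14,15]. The adaptively trimmed ICP algorithm in [13] is of the same kind. For regression it is known that other scale updates can spoil descent, see [12] and the references there. It is also known that a particular registration solver can lack fixed points for some values of its penalty parameter [16].

These difficulties concern algorithms, and they leave open whether there is a solution to find. In a location problem there is one whenever the scale estimate is positive and continuous and the weights never all vanish. Reweighting then maps the convex hull of the data continuously into itself, and Brouwer's theorem applies.

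We show that registration is different. There are point sets, matching each other arbitrarily well, for which the equations for the pose and the scale have no common solution. The result covers Huber's, Cauchy's and Tukey's functions with the median, the MAD, the mean or the root mean square of the residuals, for all tuning constants. Thus the known value $\sigma_*$ in [2] cannot in general be replaced by any of these estimates, however the algorithm is modified. We know of no earlier non-existence result for this problem.

## 2 Robust registration with an estimated scale

We use the class $\mathcal Q$ of [2], without the zero function. Its members are the even $C^1$ functions $\varrho$ with $\varrho(0)=0$ for which $w(r)=\psi(r)/r$, where $\psi=\varrho'$, is non-negative, non-increasing and bounded on $(0,\infty)$. The weight function $w$ extends continuously to zero, with $w(0)>0$. Lemma 1 of [2] states that
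$$\varrho(s)\le\varrho(r)+\tfrac12w(r)(s^2-r^2)\qquad\text{for all } r,s.\tag{1}$$
We also need the function
$$\beta(r)=r\psi(r).$$

Let $\mathbf p_1,\dots,\mathbf p_N\in\mathbb R^3$ be the data and let $X\subset\mathbb R^3$ be a compact model. At a pose $(\mathbf R,\mathbf t)\in SO(3)\times\mathbb R^3$, put $\mathbf x_i=\mathbf R\mathbf p_i+\mathbf t$. Let $\mathbf y_i$ be a point of $X$ closest to $\mathbf x_i$, and let $r_i=\mathrm d(\mathbf x_i,X)$. The objective function is
$$\Phi(\mathbf R,\mathbf t,\sigma)=\frac1N\sum_{i}\varrho(r_i/\sigma).$$
With $w_i=w(r_i/\sigma)$, we define the *force* and the *torque* by
$$\mathbf f=\frac1N\sum_i w_i(\mathbf x_i-\mathbf y_i),\qquad \mathbf m=\frac1N\sum_i w_i\,\mathbf x_i\times(\mathbf x_i-\mathbf y_i).\tag{2}$$
The equations $\mathbf f=\mathbf m=\mathbf 0$ say that the pose is stationary for the weighted least squares problem with $w_i$ and $\mathbf y_i$ held fixed. By (1), they hold at every local minimizer of $\Phi(\cdot,\cdot,\sigma)$.

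The scale is to be computed from the distribution of the residuals. We call a distribution *full* if its support is an interval $[0,\ell]$ with $\ell>0$. A *scale estimator* is a function $S\ge0$ on the probability distributions with bounded support in $[0,\infty)$ that satisfies the following conditions:

1. Multiplying the residuals by $c>0$ multiplies $S$ by $c$.
2. If $F$ is full and $F_j\to F$ weakly, with uniformly bounded supports, then $S(F_j)\to S(F)$.
3. If $F$ is full and has no atoms, then $S(F)>0$.

The value of $S$ at the residual distribution of a pose is denoted by $\hat\sigma(\mathbf R,\mathbf t)$.

A pose is a *solution* if $\hat\sigma>0$ and, with $\sigma=\hat\sigma$, some weight is positive and $\mathbf f=\mathbf m=\mathbf 0$ for some choice of closest points. A pose is *unbalanced* if $\hat\sigma>0$ and, with $\sigma=\hat\sigma$, we have $(\mathbf f,\mathbf m)\ne(\mathbf 0,\mathbf 0)$ for every choice of closest points.

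Algorithm 1 is a natural way to look for a solution. It is the method of [2] with $\sigma_*$ replaced by the current estimate.

> **Algorithm 1** IRLS-ICP with an estimated scale
>
> **Require:** a pose, a scale $\sigma>0$ and a damping parameter $0\le\xi<1$
>
> **repeat**
> 1. Compute the closest points $\mathbf y_i$, the residuals $r_i$ and $\hat\sigma$.
> 2. Set $\sigma\leftarrow\xi\sigma+(1-\xi)\hat\sigma$ and $w_i=w(r_i/\sigma)$. The algorithm breaks down if $\sigma=0$ or all $w_i=0$.
> 3. Replace the pose by a minimizer of $\sum_i w_i\|\mathbf R\mathbf p_i+\mathbf t-\mathbf y_i\|^2$.

A pose is *overlapping* if the convex hulls of the transformed data and the model meet. The overlapping poses form a compact set. Every solution is overlapping, since $\mathbf f=\mathbf 0$ means that two weighted centroids coincide. For the same reason, every pose produced in step 3 is overlapping.

Our condition on $S$ is expressed through its influence function, cf. [7]. Let $\chi$ be a locally bounded Borel function on $[0,\infty)$, normalized by $\chi(0)=0$. We say that $S$ has the *influence function* $\chi$ at $F$ if
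$$\log\frac{S(F_j)}{S(F)}=\eta_j\int\chi\Big(\frac r{S(F)}\Big)\,dH(r)+o(\eta_j)\tag{3}$$
whenever $\eta_j\downarrow0$, the distributions $F_j$ have uniformly bounded supports, and $(F_j-F)/\eta_j$ converges in total variation to a signed measure $H$ with no atoms in $(0,\infty)$. By condition 1, the same $\chi$ serves for every rescaling of $F$.

We need (3) at only one distribution. Let $\nu$ be an even $C^\infty$ probability density with support $[-1,1]$ and with $\nu'<0$ on $(0,1)$. The distribution with density $2\nu$ on $[0,1]$ is called a *noise distribution*. Our assumption is the following.

**(A)** The estimator $S$ has an influence function $\chi$ at some noise distribution, and no non-trivial linear combination of $\varrho$, $\beta$ and $\chi$ vanishes almost everywhere on $(0,\infty)$.

In Sect. 5 we verify (A) for the common estimators.

## 3 Registration to a sphere

We first work with continuous data. An *instance* consists of a random vector $\mathbf P$ and a compact set $X$, both contained in the ball of radius 2 about the origin. Averages over the data are replaced by expectations. Instances converge if the data converge in distribution and the models converge in Hausdorff distance. This convergence is metrizable.

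A pose is *regular* if $\mathbf R\mathbf P+\mathbf t$ almost surely has a unique closest point and the residual distribution is full. At a point $\mathbf x$ with a unique closest point $\mathbf y$, the gradient of $\varrho(\mathrm d(\mathbf x,X)/\sigma)$ is $\sigma^{-2}w(\|\mathbf x-\mathbf y\|/\sigma)(\mathbf x-\mathbf y)$. At a regular pose we therefore have $\nabla_{\mathbf t}\Phi=\sigma^{-2}\mathbf f$. If $\mathbf f=\mathbf m=\mathbf 0$, then all first derivatives of $\Phi$ with respect to the pose vanish, with $\sigma$ held fixed.

We will use two standard facts. Lebesgue almost every point has a unique closest point in $X$, and the positive level sets of $\mathrm d(\cdot,X)$ have measure zero.

**Lemma 1** *Let a sequence of instances and a sequence of poses converge. Assume that the limit pose is regular for the limit instance and has $\hat\sigma>0$. Then $\hat\sigma$, and the force and torque evaluated with $\sigma=\hat\sigma$, converge to their values at the limit, for any choice of closest points.*

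*Consequently, if a compact set of poses is regular and unbalanced for an instance, then all poses in some neighborhood of that set are unbalanced for all sufficiently close instances.*

*Proof* Let $\mathbf x_j$ be the transformed random data point and $\mathbf y_j$ a closest point. The pairs $(\mathbf x_j,\mathbf y_j)$ are uniformly bounded, and $\mathrm d(\cdot,X_j)\to\mathrm d(\cdot,X)$ uniformly. Hence every subsequential limit $(\mathbf x,\mathbf y)$ in distribution satisfies $\mathbf y\in X$ and $\|\mathbf x-\mathbf y\|=\mathrm d(\mathbf x,X)$. By regularity, $\mathbf y$ is determined by $\mathbf x$, so the whole sequence converges in distribution.

Condition 2 gives the convergence of $\hat\sigma$, and continuity of $w$ gives that of (2). The last statement follows by extracting a convergent subsequence from any sequence of counterexamples. □

Let $\mathbb S^2$ be the unit sphere, let $X_0=\mathbb S^2\cup\{\mathbf 0\}$, and let $\mathbf U$ be uniformly distributed on $\mathbb S^2$. Our example will be close to the instance $(\mathbf U,X_0)$. We use the elementary fact that, for $a>0$ and $u=\|\mathbf t\|>0$,
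$$\|a\mathbf U+\mathbf t\|\ \text{ has the density }\ \frac{y}{2au},\qquad |a-u|\le y\le a+u.\tag{4}$$

**Lemma 2** *For $(\mathbf U,X_0)$, every pose with $0<\|\mathbf t\|\le2$ is regular and unbalanced.*

*Proof* The residual of a point of norm $y$ is $\min(y,|y-1|)$. The closest point is unique unless $y=1/2$. For $a=1$ the interval in (4) contains $y=1$, so the residual distribution is full and has no atoms. Thus the pose is regular and $\hat\sigma>0$.

Fix any $\sigma>0$. Put $k(y)=\varrho(\min(y,|y-1|)/\sigma)$ and $K=k(1+u)$, which is the maximum of $k$ on the interval in (4). The function $\Phi$ depends on the pose only through $u$, and differentiation gives
$$u\,\frac{\partial\Phi}{\partial u}=\frac{1+u}2K+\frac{1-u}2\,k(|1-u|)-\Phi.\tag{5}$$
We have $\Phi<K$, since $k(1)=0$. If $u\ge1$, the right-hand side of (5) is at least $K-\Phi$. If $u\le1/2$, it equals $K-\Phi$.

Let $1/2<u<1$ and put $K'=k(1-u)$, so that $0<K'\le K$. The event $|y-1|\le1-u$ has probability $p=(1-u)/u\ge(1-u)/2$. On this event $k\le K'$, with strict inequality near $y=1$. Therefore
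$$\Phi<pK'+(1-p)K\le\frac{1-u}2K'+\frac{1+u}2K.$$
In every case (5) is positive, and so $\mathbf f\ne\mathbf 0$. □

Next we add radial noise of size $\tau\le1/8$. Let $\nu$ be the density in (A), and put
$$\nu_\tau(x)=\frac1\tau\,\nu\Big(\frac x\tau\Big),\qquad \mu_0(\mathbf p)=\frac{\nu_\tau(\|\mathbf p\|-1)}{4\pi\|\mathbf p\|}.$$
Under $\mu_0$, the variable $\|\mathbf P\|-1$ has the density $(1+x)\nu_\tau(x)$. Its absolute value thus has the density $2\nu_\tau$ on $[0,\tau]$. We denote this distribution by $F_0$ and put $\sigma_0=S(F_0)$. Note that $\sigma_0$ is proportional to $\tau$.

**Lemma 3** *Let $X$ be the union of $\mathbb S^2$ and a compact subset of $\{\|\mathbf x\|\le1/8\}$, and let the data have the density $\mu_0$. Every pose with $\|\mathbf t\|\le1/8$ is regular and has $\hat\sigma>0$. The objective $\Phi_0(\mathbf t,\sigma)$ is independent of $\mathbf R$. For every $\sigma>0$, its gradient in $\mathbf t$ is non-zero for $0<\|\mathbf t\|\le1/8$. At $\mathbf t=\mathbf 0$ the gradient is zero and the Hessian is positive definite.*

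*Proof* At these poses every data point is strictly closer to $\mathbb S^2$ than to the rest of $X$. The residual distribution has support $[0,\tau+\|\mathbf t\|]$ and no atoms, which gives the first statement. The objective is independent of $\mathbf R$ since $\mu_0$ is radial.

Put $k(x)=\varrho(x/\sigma)$ and $u=\|\mathbf t\|$. From (4) we get
$$\Phi_0=\frac12\int_{-1}^1\!\int\nu_\tau(x)\,k(x+us)\,(1+x+us)\,dx\,ds=\int_0^1(\nu_\tau*k)(us)\,ds.$$
Here the term with the factor $x+us$ cancels under $(x,s)\mapsto(-x,-s)$. The function $\nu_\tau*k$ is smooth and even, and
$$(\nu_\tau*k)'(y)=\int_0^\infty\big[\nu_\tau(y-x)-\nu_\tau(y+x)\big]k'(x)\,dx\ge0\qquad(y\ge0),$$
$$(\nu_\tau*k)''(0)=-2\int_0^\infty\nu_\tau'(x)k'(x)\,dx>0.$$
The remaining statements follow. □

## 4 Existence analysis

By Lemmas 2 and 3, the poses that remain to be dealt with have $\mathbf t$ near zero. We now place a small structure at the center of the sphere, which produces a torque at all of these poses where the force vanishes.

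The idea is as follows. Let $A$ and $B$ be the means of $\varrho(r/\hat\sigma)$ and $\beta(r/\hat\sigma)$, and let $v=\log\hat\sigma$. Along a path of poses, the change of the objective at frozen scale is $dA+B\,dv$. Around a closed path it adds up to $\oint B\,dv$, which need not vanish. This is the principle of a heat engine, and also of the cycles that obstruct integrability in demand theory [10]. We make the data run through such a cycle whenever they turn about their third axis, whatever direction that axis has.

Let $\mathbf Z(\theta)$ be the rotation by $\theta$ about $\mathbf e_3$. For a function $g$ on $SO(3)$, put
$$Dg(\mathbf R)=\frac d{d\theta}\,g(\mathbf R\mathbf Z(\theta))\Big|_{\theta=0}.$$
Let $\zeta_j=R_{j1}+\mathrm iR_{j2}$ for $j=1,2$, and define
$$G=\operatorname{Re}(\zeta_1^2+\zeta_2^4),\qquad V=\operatorname{Im}(\zeta_1^2+\zeta_2^4).$$

**Lemma 4** *There are unit vectors $\mathbf a_3,\dots,\mathbf a_M$ and real spherical harmonics $Y_3,\dots,Y_M$ of positive degrees such that $W(\mathbf R)=\sum_{n=3}^MY_n(\mathbf R^{\mathrm T}\mathbf a_n)$ satisfies*
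$$V\,DG-DW\ge\tfrac18\quad\text{on } SO(3).\tag{6}$$

*Proof* We have $D\zeta_j=-\mathrm i\zeta_j$, so $DG=2\operatorname{Im}\zeta_1^2+4\operatorname{Im}\zeta_2^4$. Multiplying by $V$ gives
$$V\,DG=|\zeta_1|^4+2|\zeta_2|^8+\operatorname{Re}\big(-\zeta_1^4-2\zeta_2^8+3\bar\zeta_1^{\,2}\zeta_2^4-3\zeta_1^2\zeta_2^4\big).$$
The last term equals $DW_0$, where
$$W_0=\operatorname{Im}\big(\tfrac14\zeta_1^4+\tfrac14\zeta_2^8-\tfrac32\bar\zeta_1^{\,2}\zeta_2^4+\tfrac12\zeta_1^2\zeta_2^4\big).$$
Since $|\zeta_1|^2+|\zeta_2|^2=2-R_{13}^2-R_{23}^2\ge1$, one of the $|\zeta_j|^2$ is at least $1/2$. This gives (6) for $W_0$.

The irreducible representations of $SO(3)$ are those on the spaces of spherical harmonics [4, Sect. II.10]. Every real polynomial in the entries of $\mathbf R$ is therefore a finite sum of matrix coefficients $\mathbf R\mapsto l(Y\circ\mathbf R^{\mathrm T})$, where $Y$ belongs to one of these spaces and $l$ is a linear functional on it. Each such $l$ is a linear combination of point evaluations. Dropping the constant term from this expansion of $W_0$ gives $W$. □

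Put $\mathcal A_1=\{\pm\mathbf e_1\}$, $\mathcal A_2=\{\pm\mathbf e_2\}$ and $\mathcal A_n=\{\mathbf a_n\}$ for $n\ge3$. Let $\mathcal V$ be the linear span of the functions
$$\mathbf R\mapsto\sum_{\mathbf a\in\mathcal A_n}Y(\mathbf R^{\mathrm T}\mathbf a),\tag{7}$$
where $1\le n\le M$ and $Y$ is a real spherical harmonic of positive degree. Then $G,V,W\in\mathcal V$. For $G$ and $V$ we need only $n=1,2$, with $Y$ the real or imaginary part of $\frac12(x_1+\mathrm ix_2)^{2n}$. These harmonics are even.

Write $(g_1,g_2,g_3)=(\varrho,\beta,\chi)$. The spaces of linear relations that hold between these functions almost everywhere on $[0,L]$ decrease with $L$. By (A) their intersection is trivial, so one of them is trivial. Fix such an $L$ and put
$$h=L\sigma_0,\qquad s_n=5nh,\qquad\lambda=5(M+1)h.$$
All these lengths are proportional to $\tau$. We take $\tau$ so small that $\lambda\le1/8$.

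The model $X$ is the union of $\mathbb S^2$ and a *core*. The core is the closed ball of radius $\lambda$ about the origin, with the open balls of radius $h$ about the points $s_n\mathbf a$, $\mathbf a\in\mathcal A_n$, removed. For $\|\mathbf x\|\le\lambda$ we then have
$$g_j\Big(\frac{\mathrm d(\mathbf x,X)}{\sigma_0}\Big)=\sum_{n=1}^M\sum_{\mathbf a\in\mathcal A_n}\kappa_j(\mathbf x-s_n\mathbf a),\qquad \kappa_j(\mathbf x)=g_j\Big(\frac{(h-\|\mathbf x\|)_+}{\sigma_0}\Big).\tag{8}$$
The radial functions $\kappa_1,\kappa_2,\kappa_3$ are linearly independent in $L^1(\mathbb R^3)$. By *shell $n$* we mean the set $s_n-2h\le\|\mathbf p\|\le s_n+2h$. It meets only the cavities with index $n$.

**Lemma 5** *For any $v_1,v_2,v_3\in\mathcal V$ there is a $C^\infty$ function $q$, supported in the shells, with $\int q=0$ and*
$$\int g_j\Big(\frac{\mathrm d(\mathbf R\mathbf p,X)}{\sigma_0}\Big)q(\mathbf p)\,d\mathbf p=v_j(\mathbf R),\qquad j=1,2,3.$$
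*If the $v_j$ involve only $n=1,2$ and even harmonics, then $q$ can be taken even and supported in shells 1 and 2.*

*Proof* By linearity we may assume that $v_j$ is a number $\alpha_j$ times a single function (7), with $Y$ of degree $\ell\ge1$. For $\omega>0$, let
$$q^\omega(\mathbf p)=\mathsf j_\ell(\omega\|\mathbf p\|)\,Y(\mathbf p/\|\mathbf p\|),$$
where $\mathsf j_\ell$ is the spherical Bessel function. The Funk–Hecke formula [5, Chap. 2] states that
$$\int_{\mathbb S^2}e^{\mathrm i\omega\,\mathbf p\cdot\mathbf e}\,Y(\mathbf e)\,d\mathbf e=4\pi\mathrm i^\ell q^\omega(\mathbf p).$$
Hence $\kappa_j*q^\omega=\hat\kappa_j(\omega)q^\omega$, where $\hat\kappa_j$ is the radial Fourier transform of $\kappa_j$.

The vectors $\mathsf j_\ell(\omega s_n)\big(\hat\kappa_1(\omega),\hat\kappa_2(\omega),\hat\kappa_3(\omega)\big)$, $\omega>0$, span $\mathbb R^3$. Otherwise a non-trivial combination of the $\hat\kappa_j$ would vanish outside a discrete set, and so everywhere. That would contradict the independence of the $\kappa_j$. Thus some finite combination $q$ of the functions $q^\omega$ satisfies
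$$(\kappa_j*q)(s_n\mathbf e)=\alpha_jY(\mathbf e)\qquad\text{for all }\mathbf e\in\mathbb S^2,\ j=1,2,3.$$

These convolutions use only the values of $q$ on $s_n-h\le\|\mathbf p\|\le s_n+h$. We may therefore multiply $q$ by a smooth radial cutoff that equals one there and is supported in shell $n$. By (8), the integral in the lemma is then $\sum_{\mathbf a\in\mathcal A_n}(\kappa_j*q)(s_n\mathbf R^{\mathrm T}\mathbf a)=v_j(\mathbf R)$. Finally, $q$ is a radial function times $Y$, so it has integral zero and the parity of $Y$. □

We define the data by choosing three functions, in the following order.

- The function $q_1$ is given by Lemma 5 for $(v_1,v_2,v_3)=(0,G,V)$. It is even and supported in shells 1 and 2.
- The function $q_0$ is smooth and radial, with $q_0>|q_1|$ for $\|\mathbf p\|<\lambda$ and $q_0=0$ elsewhere. We put
$$K_0=\int q_0,\qquad c_0=\int\chi\Big(\frac{\mathrm d(\mathbf x,X)}{\sigma_0}\Big)(q_0-K_0\mu_0)(\mathbf x)\,d\mathbf x.$$
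- The function $q_2$ is given by Lemma 5 for $(v_1,v_2,v_3)=(W+c_0G,0,0)$.

For small $\eta>0$,
$$\mu_\eta=(1-K_0\eta)\mu_0+\eta(q_0+q_1)+\eta^2q_2\tag{9}$$
is a smooth probability density, positive for $\|\mathbf p\|<\lambda$.

**Lemma 6** *If $\eta>0$ is small enough, then every pose with $\|\mathbf t\|\le1/8$ is regular and unbalanced for $(\mu_\eta,X)$.*

*Proof* The residuals of the data near $\mathbb S^2$ fill $[0,\tau+\|\mathbf t\|]$. The residuals of the central ball of data fill an interval that contains $\mathrm d(\mathbf t,X)$, and $\mathrm d(\mathbf t,X)\le\|\mathbf t\|$ since $\mathbf 0\in X$. The residual distribution is therefore full, and the poses are regular.

Suppose that, along a sequence $\eta\downarrow0$, there are poses $(\mathbf R_\eta,\mathbf t_\eta)$ with $\|\mathbf t_\eta\|\le1/8$ that are not unbalanced. We may assume that they converge to a pose $(\mathbf R,\mathbf t)$. Lemmas 1 and 3 show that $\mathbf t=\mathbf 0$, and that the scale estimates $\sigma_\eta$ tend to $\sigma_0$. For small $\eta$ we thus have $\sigma_\eta>0$ and $\mathbf f=\mathbf m=\mathbf 0$.

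For a smooth function $q$ with compact support, put
$$I_q(\mathbf R,\mathbf t,\sigma)=\int\varrho\big(\mathrm d(\mathbf x,X)/\sigma\big)\,q\big(\mathbf R^{\mathrm T}(\mathbf x-\mathbf t)\big)\,d\mathbf x.$$
This function is smooth in the pose, and its derivatives with respect to the pose are $C^1$ in $\sigma$. The objective is $\Phi=I_{\mu_\eta}$.

*The force.* From $\mathbf f=\mathbf 0$ and (9) we get $\nabla_{\mathbf t}\Phi_0(\mathbf t_\eta,\sigma_\eta)=O(\eta)$. By Lemma 3, there is $c>0$ with $\|\nabla_{\mathbf t}\Phi_0(\mathbf t,\sigma)\|\ge c\|\mathbf t\|$ near $(\mathbf 0,\sigma_0)$. Hence
$$\mathbf t_\eta=O(\eta).\tag{10}$$

*The scale.* The residual distribution $F_\eta$ is the image of the density $\mu_\eta(\mathbf R_\eta^{\mathrm T}(\mathbf x-\mathbf t_\eta))$ under the map $\mathrm d(\cdot,X)$. Near $\mathbb S^2$ this map is even. Hence $\mu_0(\mathbf x-\mathbf t_\eta)$ has the same image as
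$$\tfrac12\big[\mu_0(\mathbf x-\mathbf t_\eta)+\mu_0(\mathbf x+\mathbf t_\eta)\big].$$
By (10), this density differs from $\mu_0$ by $O(\eta^2)$ in $L^1$. It follows that $(F_\eta-F_0)/\eta$ converges in total variation to the image of $(q_0-K_0\mu_0)(\mathbf x)+q_1(\mathbf R^{\mathrm T}\mathbf x)$. That image has no atoms in $(0,\infty)$. By (3) and the choice of $q_1$,
$$\log(\sigma_\eta/\sigma_0)=\eta\big(c_0+V(\mathbf R)\big)+o(\eta).\tag{11}$$

*The torque.* The radial terms of (9) contribute nothing to $D\Phi$, so
$$0=D\Phi=\eta\,DI_{q_1}+\eta^2DI_{q_2}\qquad\text{at }(\mathbf R_\eta,\mathbf t_\eta,\sigma_\eta).\tag{12}$$
The function $q_1$ is even and supported in $\|\mathbf p\|\le12h$, and $\mathrm d(\cdot,X)$ is even on $\|\mathbf x\|\le13h$. Therefore $I_{q_1}$ is even in $\mathbf t$ for $\|\mathbf t\|\le h$. By (10), replacing $\mathbf t_\eta$ by $\mathbf 0$ changes $DI_{q_1}$ by only $O(\eta^2)$.

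The choice of $q_1$ gives, identically on $SO(3)$,
$$I_{q_1}(\cdot,\mathbf 0,\sigma_0)=0,\qquad \frac{\partial I_{q_1}}{\partial\log\sigma}(\cdot,\mathbf 0,\sigma_0)=-G.$$
Using (11) and the choice of $q_2$, the two terms in (12) satisfy
$$DI_{q_1}=-\eta\,(c_0+V)\,DG+o(\eta),\qquad DI_{q_2}=DW+c_0\,DG+o(1),$$
where the right-hand sides are evaluated at $\mathbf R$. Thus (12) becomes
$$0=-\eta^2\,(V\,DG-DW)+o(\eta^2),$$
which contradicts (6). □

**Theorem 1** *Let $\varrho\in\mathcal Q$ and let $S$ be a scale estimator such that (A) holds. For every $\varepsilon>0$ there are finite sets of data points and model points in $\mathbb R^3$, each at Hausdorff distance less than $\varepsilon$ from $\mathbb S^2\cup\{\mathbf 0\}$, for which every overlapping pose is unbalanced. In particular, the registration problem has no solution.*

*These properties are preserved by all sufficiently small displacements of the points. For the same model, they hold with probability tending to one as $N\to\infty$ when the data are $N$ independent samples from a certain smooth density.*

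*Proof* By Lemmas 1 and 2, there are an open neighborhood $\mathcal U$ of $(\mathbf U,X_0)$ and a number $0<\varepsilon'<\min(\varepsilon,1/8)$ such that all poses with $1/8\le\|\mathbf t\|\le2+2\varepsilon'$ are unbalanced for all instances in $\mathcal U$.

As $\tau\to0$, the instance $(\mu_0,X)$ tends to $(\mathbf U,X_0)$. Fix $\tau$ so that $(\mu_0,X)\in\mathcal U$ and $\tau,\lambda<\varepsilon'/2$. Then fix $\eta$ so that $(\mu_\eta,X)\in\mathcal U$ and Lemma 6 applies. By Lemma 1, this instance has an open neighborhood $\mathcal U'\subset\mathcal U$ in which the poses with $\|\mathbf t\|\le1/8$ are also unbalanced.

Take a sufficiently dense finite subset of $X$ as the model, and $N$ independent samples from $\mu_\eta$ as the data. With probability tending to one, this instance lies in $\mathcal U'$ and satisfies the bound on the Hausdorff distances. All its points have norm less than $1+\varepsilon'$, so every overlapping pose has $\|\mathbf t\|\le2+2\varepsilon'$ and is unbalanced. The conditions used here are open, which gives the statement about displacements. □

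The theorem does not refer to any algorithm. It shows, for example, that searching over prescribed scales cannot help. Whatever $\sigma_*>0$ is chosen, every local minimizer of $\Phi(\cdot,\cdot,\sigma_*)$ with some positive weight has $\hat\sigma\ne\sigma_*$. For Algorithm 1 we get the following.

**Corollary 1** *Take the point sets of Theorem 1, and assume also that $S$ is a continuous function of the $N$ residuals. For every initial pose, initial scale and $\xi\in[0,1)$, either Algorithm 1 breaks down or its poses fail to converge. If $\xi=0$ and the initial pose is overlapping, then it never breaks down, and the distance between consecutive poses has a positive lower bound independent of the initial pose.*

*Proof* Suppose that there is a sequence of steps whose input and output poses tend to a common pose, and whose scales tend to the value of $\hat\sigma$ at that pose. The limit pose is overlapping, since the outputs are. Hence it has $\hat\sigma>0$. After passing to a subsequence, the closest points are constant.

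Each output pose is stationary for the weighted least squares problem of its step. Since the weights converge, we obtain $\mathbf f=\mathbf m=\mathbf 0$ at the limit pose. This contradicts Theorem 1, so no such sequence of steps exists.

If the poses of a run converged, then the estimates $\hat\sigma$ would converge by continuity, and the damped scales would have the same limit. This has just been excluded.

Now let $\xi=0$. At an overlapping pose the scale and some weight are positive, by Theorem 1, and the next pose is again overlapping. The set of these poses is compact, so arbitrarily short steps would also give a sequence of the excluded kind. □

## 5 Comparison of scale estimators

The functions $\varrho$ and $\beta$ are linearly dependent only when $\varrho$ is quadratic. Indeed, a relation $r\varrho'=\alpha\varrho$ gives $\varrho=Cr^\alpha$ for $r>0$, and $0<w(0)<\infty$ forces $\alpha=2$. For non-quadratic $\varrho$, it therefore suffices to check that $\chi$ is not a combination of $\varrho$ and $\beta$.

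The estimators below may be multiplied by any positive constant, such as the factor 1.90 used with the median in [2]. They are all continuous functions of a finite sample.

- **The median and the MAD.** The MAD is $\operatorname{med}|r-\operatorname{med}r|$. For a full distribution both medians are unique, and conditions 1–3 follow. A noise distribution has a smooth positive density near its median and near the two points one MAD away from it. Both estimators are then Hadamard differentiable in directions whose distribution functions are continuous near these points [17, Chap. 21], which gives (3). The influence functions are step functions with at least one jump in $(0,\infty)$. Such a function does not agree almost everywhere with a continuous function.
- **The mean.** Here $\chi$ is a positive multiple of $r$, whereas $\varrho$ and $\beta$ are $O(r^2)$ at zero.
- **The root mean square.** Here $\chi$ is a positive multiple of $r^2$. If $w(r)\to0$ as $r\to\infty$, then $\varrho$ and $\beta$ are $o(r^2)$ at infinity.

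**Corollary 2** *Theorem 1 and Corollary 1 apply to every non-quadratic $\varrho\in\mathcal Q$ with the median, the MAD or the mean. They apply with the root mean square if $w(r)\to0$ as $r\to\infty$. In particular, all four estimators fail with Huber's, Cauchy's and Tukey's functions.*

We finally show that (A) cannot be dropped. Let $\chi$ be continuous and non-decreasing, with $\chi(0)=0$ and $\chi(\infty)=1$, and strictly increasing where $\chi<1$. For $0<\delta<1$, the corresponding *bounded M-scale* is
$$S(F)=\inf\Big\{\sigma>0:\int\chi(r/\sigma)\,dF(r)\le\delta\Big\}.$$
For a full distribution the integral is strictly decreasing in $\sigma$, and conditions 1–3 follow. At a noise distribution its derivative in $\sigma$ is $-2\int s\,\nu(\sigma s)\,d\chi(s)<0$. Expanding the defining equation then gives (3), with a positive multiple of $\chi$ as influence function.

For a finite sample, $S=0$ exactly when at most $\delta N$ residuals are non-zero. We call this an *exact fit*. Otherwise $S$ is the unique root of $N^{-1}\sum_i\chi(r_i/\sigma)=\delta$, and it depends continuously on the residuals.

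The next proof uses the classical idea of a common objective for the parameters and the scale [9,11,14,15].

**Theorem 2** *Let $\varrho\in\mathcal Q$ and let $S$ be a bounded M-scale. Every finite registration problem in $\mathbb R^3$ has a solution or an exact fit if and only if $\varrho$, $\beta$ and $\chi$ are linearly dependent.*

*Proof* An exact fit is an overlapping pose with $\hat\sigma=0$. If the functions are independent, the point sets of Theorem 1 therefore have neither a solution nor an exact fit.

Assume that the functions are dependent and that there is no exact fit. If $\varrho$ is quadratic, a least squares minimizer is a solution. Otherwise $\chi=a\varrho+b\beta$ for some $a$ and $b$. If $w(r)=0$, then $\chi$ is constant on $[r,\infty)$, so $\chi(r)=1$. Since $\delta<1$, some weight is positive at every pose.

Suppose that there is no solution. From any overlapping pose, take one step of Algorithm 1 with $\xi=0$, and mark the quantities at the new pose by primes. Write $\sigma=\hat\sigma$, and let $A$ and $B$ be the means of $\varrho(r_i/\sigma)$ and $\beta(r_i/\sigma)$. The old pose is not stationary, so $B>0$ and $\sum_i w_ir_i'^2=\theta\sum_i w_ir_i^2$ with $\theta<1$. By (1),
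$$\frac1N\sum_i\varrho(r_i'/s)\le A+\frac B2\Big(\frac{\theta\sigma^2}{s^2}-1\Big)\qquad\text{for all }s>0.\tag{13}$$
We also have $aA+bB=aA'+bB'=\delta$. When $b\ne0$, put $\alpha=-a/b$. In each case we give a continuous function $\Lambda$ of the pose with $\Lambda'<\Lambda$.

If $b=0$, then $A'=A$, and (13) with $s=\sigma'$ gives $\sigma'<\sigma$. Take $\Lambda=\sigma$.

If $b<0$, then $0\le\chi(r)=|b|\,w(0)(\alpha/2-1)r^2+o(r^2)$ at zero, so $\alpha\ge2$. We have $A'-A=(B'-B)/\alpha$. With $x=\theta\sigma^2/\sigma'^2$, inequality (13) and Bernoulli's inequality give
$$B'/B\le1+\tfrac\alpha2(x-1)\le x^{\alpha/2}.$$
Take $\Lambda=\sigma^\alpha B$.

If $b>0$, consider the function
$$s\mapsto\frac{s^\alpha}N\sum_i\varrho(r_i/s)+\frac\delta b\int_1^su^{\alpha-1}\,du.$$
Its derivative is $b^{-1}s^{\alpha-1}\big(\delta-N^{-1}\sum_i\chi(r_i/s)\big)$, so its minimum is attained at $s=\hat\sigma$. Let $\Lambda$ be that minimum. Then (13) with $s=\sigma$ gives $\Lambda'<\Lambda$.

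In every case $\Lambda$ has no minimizer on the compact set of overlapping poses, which is impossible. □

For Huber's function, boundedness leaves only $\chi\propto\beta-\varrho$, which is his Proposal 2. For Cauchy's function it leaves only $\chi\propto\beta$, the likelihood-type scale. For Tukey's function, the S-scale $\chi\propto\varrho$ is one admissible choice.

## 6 Discussion

A prescribed limiting scale, as in [2], ensures that there is a fixed objective to minimize. Once the scale is estimated by the median or the MAD, even the existence of a solution can be lost. This does not require gross outliers, since all residuals in our examples can be made arbitrarily small. Nor is it a small-sample effect, since it persists as $N\to\infty$. The proof relies on the vector field $D$, which vanishes nowhere on the compact group of rotations. That is why the fixed point argument for location problems has no counterpart here.

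The examples are nearly spherical. We give no estimate of the number of points they need, and the lower bound on the step length in Corollary 1 may be far below a practical stopping tolerance. It remains open how large this bound can be, and whether the same failure occurs near shapes that have no rotational symmetry.
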